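# Sharp Limits on Caching Regret under Costly, Deterministically Timed Updates

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study online caching with bunched arrivals and adversarial file requests when each cache update costs K ≥ 1. We consider policies whose update times are deterministic functions of the past; the cached files may be random. For two files, a unit cache and M requests, we show that the minimax value of regret plus update cost is (9KM²/π²)^{1/3}, up to an additive O(log M) when K is fixed and bunches are bounded. This value is attained by Follow-The-Perturbed-Leader (FTPL) with Student-t noise and update intervals that are quadratic in the difference between the request counts. No schedule fixed in advance attains its leading constant. We also determine the exact leading constant for two files when the horizon is unknown. For capacity C, at least 2C files and M ≥ 125KC, we prove a lower bound of (KCM²)^{1/3}/4, which is tight up to a constant factor unless bunches are large.**

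***Index Terms*—Caching; Update Cost; Minimax Regret; Anytime Regret**

## I. Introduction

A cache that pays for each run of its placement algorithm must decide what to store and when to reconsider. Venkatesh, Chatterjee and Moharir [1] measure both decisions by a *modified regret*, the sum of regret and computation cost. Over T slots with O(T^{(1−β)/2}) arrivals each, they bound it by O(T^{1−β/3}) for periodic FTPL with a unit cache. They ask for a lower bound and a policy attaining it. We address both questions for deterministically timed policies. This class contains their schedules, the count-based batches of [2], and every deterministic rule that triggers updates by watching the requests.

The nearest lower bounds are those of Zarin Faizal et al. [3] and Chen et al. [4]. The former treats schedules fixed in advance and gives regret Ω(√(CrT)) for period r = o(T). The latter allows adaptive switching under a hard cap of B blocks. For one-dimensional linear losses, it places the minimax regret between T/√(2B) and ⌈T/B⌉√(2(B+1)/π). These results explain the exponent 2/3. They do not determine the value when updates are priced, since a policy can then buy many updates on one sequence and few on another. Our adversaries build on an idea of [4]: choose a direction by comparing the action with the slope of a potential, and keep it until the player moves.

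Without update costs, exact two-expert constants are due to Cover [5] for a known horizon and to Harvey et al. [6] for an unknown one. From [6] we take the method of truncating a self-similar potential. The view of FTPL as the gradient of a smoothed maximum is developed in [7]. Azimzadeh and Bayraktar [8] study switching costs against an adversary that sees the realized expert, where a fixed positive cost makes regret linear.

Our restriction on timing is essential. If update times may depend on hidden randomness, lazy FTPL has O(√T) regret including switching costs [9], [10].

### A. Our Contributions

- For two files, we find the minimax modified regret up to a logarithmic term. Its leading constant is 0.9697…, whereas schedules that ignore the requested files cannot go below 1.024….
- For two files and an unknown horizon, we show that the optimal constant is 1.475….
- For general capacity, we show that no deterministic trigger improves on the order (KCM²)^{1/3}, provided there are at least 2C files and M ≥ 125KC.

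## II. The Model

The cache holds C of L files. In slot t = 1, …, T, a bunch of N_t requests arrives. We write M_T = N_1 + … + N_T.

**File requests and arrivals:** Given the arrival sequence, an adversary chooses the requested files. It knows the policy but not the outcomes of the policy's random choices.

**Policies:** The contents change only through an update at the start of a slot. Each update, including the initial placement, costs K ≥ 1. A policy is *deterministically timed* if the decision to update is a deterministic function of past arrivals and requests. Counting requests is free. Our lower bounds also allow the policy to know the whole arrival sequence.

**Regret:** If the policy makes B updates, its modified regret is

$$R=(\text{hits of the best static cache})-\mathbb E[\text{hits of the policy}]+KB .$$

We write R^π(T) for its maximum over the requested files, with the arrivals fixed.

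We study three settings.

1) **Setting A:** C = 1, L = 2, and a bound M on M_T is known.
2) **Setting B:** C = 1, L = 2, and no horizon is known.
3) **Setting C:** C is arbitrary, L ≥ 2C, and M is known.

In Settings A and B, we give each request size 1/(2K). The *lead* x is the total size of the requests for file 1 minus that for file 2. For s > 0, define

$$w(s)=\Big(\frac{9\pi s^2}{2}\Big)^{1/3},\qquad \tau(x,s)=\frac{w(s)^2+x^2}{3s}.$$

In the following policy for Setting A, s bounds the total size of the requests still to come.

**Algorithm 1** FTPL with Student-t noise and adaptive intervals

> Input: K, and bounds M ≥ M_T and N ≥ max N_t
> Set x = 0, s = M/(2K) and ν = N/(2K)
> Draw Z with density (2/π)(1+z²)^{−2}
> **while** s ≥ 10(1+ν) **do**
> &emsp;Set g = min{τ(x,s), s/10}
> &emsp;Update: cache file 1 if x + w(s − 2g/3)·Z > 0, and file 2 otherwise
> &emsp;Serve whole slots until requests of total size at least g have arrived
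> &emsp;Subtract their total size from s and recompute x
> **end while**
> Keep the current file (load either one if the loop never ran)

The variable √3·Z has the Student-t law with three degrees of freedom. The algorithm also has a *timer version*, which fixes each interval at its start. It takes M = NT, waits ⌈2Kg/N⌉ slots, and subtracts ν from s for each slot.

## III. Results

Proofs are in the Appendix. Unless stated otherwise, the constants in O(·) are absolute. Let

$$c_*=(9/\pi^2)^{1/3}=0.9697\ldots$$

**Theorem 1.** *[Setting A] For every arrival sequence with M_T = M, every deterministically timed policy satisfies*

$$R^\pi(T)\ \ge\ c_*(KM^2)^{1/3}-O\big(K\log(2+M)\big).$$

**Theorem 2.** *[Setting A] For every arrival sequence with M_T ≤ M and all N_t ≤ N, Algorithm 1 satisfies*

$$R^\pi(T)\ \le\ c_*(KM^2)^{1/3}+O\big((K+N^2/K)\log(2+M)\big).$$

*The timer version satisfies the same bound with M = NT.*

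Fix K and β ∈ (0,1), and allow all arrivals with N_t ≤ N = Θ(T^{(1−β)/2}), as in [1]. The minimax value is then

$$c_*(KN^2T^2)^{1/3}+O(T^{1-\beta}\log T).$$

So the exponent 1 − β/3 in [1, Theorem 2] is optimal for deterministic timing throughout its range.

Here is the intuition for the noise law. Let U(x,s) be the value of the game. An interval of size h adds about h²U_xx/2 − hU_s + 1 to it. The minimum over h vanishes when U_s² = 2U_xx. Then U_xx solves a fast diffusion equation, whose Barenblatt profile [11] is the Student-t density.

The standard random-sign argument [3], [5] shows that the intervals must respond to the requested files.

**Proposition 3.** *[Setting A] If M_T = M and the update times depend only on the arrivals, then, as M/K → ∞,*

$$R^\pi(T)\ge\Big(\tfrac32\pi^{-1/3}-o(1)\Big)(KM^2)^{1/3},\qquad \tfrac32\pi^{-1/3}=1.024\ldots$$

The arrivals enter the leading term only through their total. In particular, making them stochastic does not help.

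**Corollary 4.** *[Two files, Poisson arrivals] Fix K and λ > 0. Let the N_t be independent Poisson(λ) variables, with the files chosen after the arrivals are drawn. The minimum of E R^π(T) over deterministically timed policies is (c_\* + o(1))(Kλ²T²)^{1/3}.*

For this adversary, the T^{2/3} rate thus comes from the file requests, in contrast with the interpretation offered in [1].

For Setting B, let q(v) = 1 − v artanh v. Let u ≈ 0.623 maximize v²q(v) on (0,1), and put

$$c_\infty=\Big(\frac{243}{16}\,u^2q(u)\Big)^{1/3}=1.475\ldots$$

**Theorem 5.** *[Setting B] Fix K and N, and consider infinite arrival sequences with N_t ≤ N and M_T → ∞. One deterministically timed policy satisfies, on all of them and for all T,*

$$R^\pi(T)\le c_\infty(KM_T^2)^{1/3}+O_{K,N}(1+M_T^{1/3}).$$

*On each of them, every deterministically timed policy satisfies*

$$\limsup_{T\to\infty}\frac{R^\pi(T)}{(KM_T^2)^{1/3}}\ge c_\infty .$$

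The optimal policy is again FTPL. Its noise is now bounded, with density proportional to (1−z²)^{−2} on [−u,u]. After n requests its intervals contain Θ(n^{1/3}) requests, and a larger lead *shortens* them. By comparison, the exponents proved for the growing schedule in [1, Theorem 4] exceed 3/4.

**Theorem 6.** *[Setting C] If M_T = M ≥ 125KC, every deterministically timed policy satisfies*

$$R^\pi(T)\ge\tfrac14(KCM^2)^{1/3}.$$

*If also every N_t ≤ (K²M/C)^{1/3}, batched gradient ascent achieves R^π(T) ≤ 3(KCM²)^{1/3}.*

The upper bound is a standard use of [12], [13]. The lower bound extends the dependence on C known for fixed schedules [3] to all deterministic triggers.

## IV. Conclusion

For two files and deterministic timing, we have determined the leading term of the minimax modified regret, with and without a known horizon. FTPL attains both values once its noise and its intervals are derived from the same potential. For general capacity we have determined the order under the conditions of Theorem 6. The exact constants for larger libraries remain open, as does the true size of the logarithmic term.

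## Appendix

### A. Preliminaries

Fix the arrivals, order the requests within each slot, and fix a deterministically timed policy. The probabilities p_i that the files are cached at a request are determined by the earlier requests, and they change only at updates. The adversary can therefore build its sequence one request at a time by simulating these probabilities and the update times. The resulting sequence is deterministic.

A *run* is a string of requests for one file. It ends as soon as the policy updates before the next request, or when it reaches a stated cap.

We use the following *extension rule*. Appending a request for a file in a currently best static cache cannot decrease R, because the benchmark gains one hit and the policy at most one. A lower bound on a prefix therefore extends to the full sequence.

For two files, let σ_j = +1 or −1 according as request j is for file 1 or file 2. Let y_j = p_1 − p_2 at that request, and put G = Σ_j y_jσ_j/(2K). The hit probability is (1 + y_jσ_j)/2, so

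$$R/K=|x|-G+B. \tag{1}$$

Let b count the requests so far that are followed by an update before the next request. Since B includes the initial placement, B ≥ b on every prefix.

### B. The Potential for Setting A

With w = w(s), define

$$U(x,s)=\frac2\pi\Big(w+x\arctan\frac xw\Big).$$

Differentiating and using w³ = 9πs²/2 gives

$$U_s=\frac2\tau,\qquad U_{xx}=\frac{4w^3}{\pi(w^2+x^2)^2}=\frac2{\tau^2}. \tag{2}$$

Thus U_xx/2 is the density of wZ, and U_x = 2P(x + wZ > 0) − 1.

Put δ = τ/s. Since U(x,0+) = |x|, integrating U_s = 6s/(w²+x²) gives

$$0\le U-|x|\le\min\Big\{\frac{3s^2}{x^2},\frac{9s^2}{w^2}\Big\}\le\frac{12s^2}{w^2+x^2}=\frac4\delta. \tag{3}$$

Also τ = cs^{1/3} + x²/(3s) with c = (9π/2)^{2/3}/3 > 1.9. Hence, for 0 < s′ ≤ s,

$$\tau(x,s)\ge1.9\,s^{1/3},\qquad \Big(\frac{s'}{s}\Big)^{1/3}\le\frac{\tau(x,s')}{\tau(x,s)}\le\frac{s}{s'}. \tag{4}$$

**Lemma 7.** *There are absolute constants δ₀ ∈ (0, 1/10] and A with the following property. Suppose τ = τ(x,s) ≤ δ₀s. Let h = θτ with 0 ≤ θ ≤ 4, let σ = ±1, and set*

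$$y^*=U_x(x,s-2\tau/3),\qquad D=U(x+\sigma h,s-h)-U(x,s)-\sigma hy^*.$$

*Then*

$$\tfrac12(\theta-1)^2-A\frac hs\ \le\ D+1\ \le\ \tfrac32(\theta-1)^2+A\frac hs .$$

*Proof.* Let ρ = τ_x(x,s) = 2x/(3s), so that ρ² ≤ 4δ/3. We have the identity

$$\tau(x+\alpha\tau,s)=\tau\,(1+\rho\alpha+\alpha^2\delta/3).$$

Take δ₀ small. By (2) and (4), at every point (x + ατ, s − α′τ) with |α| ≤ 4 and 0 ≤ α′ ≤ 4,

$$U_s=\frac2\tau\big(1-\rho\alpha+O(\delta)\big),\qquad U_{xx}=\frac2{\tau^2}\big(1-2\rho\alpha+O(\delta)\big).$$

When α = 0 we also have U_xs = −(2ρ/τ²)(1 + O(δ)). Integrating these three estimates gives

$$\begin{aligned}
U(x+\sigma h,s)-U(x,s)-\sigma hU_x(x,s)&=\theta^2-\tfrac23\sigma\rho\theta^3+O(\theta\delta),\\
U(x+\sigma h,s-h)-U(x+\sigma h,s)&=-2\theta+2\sigma\rho\theta^2+O(\theta\delta),\\
\sigma h\big(U_x(x,s)-y^*\big)&=-\tfrac43\sigma\rho\theta+O(\theta\delta).
\end{aligned}$$

The left sides sum to D, so

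$$D+1=(\theta-1)^2-\tfrac23\sigma\rho\,\theta(\theta-1)(\theta-2)+O(\theta\delta).$$

The middle term has absolute value at most

$$\tfrac43|\rho|\,\theta\,|\theta-1|\le\tfrac12(\theta-1)^2+\tfrac89\rho^2\theta^2 .$$

Finally, ρ²θ² = O(θδ) and θδ = h/s. ∎

The shift 2τ/3 in y\* makes the middle term vanish at θ = 1. This is what keeps the total error logarithmic.

### C. Proof of Theorem 1

Let s be the total size of the remaining requests, initially S = M/(2K). While δ ≤ δ₀, the adversary proceeds as follows. It computes the policy's next value y, chooses σ with σ(y\* − y) ≥ 0, and plays a run of sign σ. The run is capped when its size first reaches 3τ.

By (4), δ ≤ δ₀ implies s ≥ 1 and τ ≥ 1. A request has size at most 1/2, so the run has size h = θτ ≤ 4τ ≤ 2s/5. In particular, enough requests remain.

Consider Φ = U(x,s) − G + b. A run changes it by

$$D+h|y-y^*|+\mathbf 1\{\text{the run ends in an update}\}.$$

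If it does not end in an update, then θ ≥ 3 and (θ−1)²/4 ≥ 1. In both cases Lemma 7 gives

$$\Delta\Phi\ge\tfrac14(\theta-1)^2+h|y-y^*|-Ah/s\ \ge\ -Ah/s .$$

Since h/s ≤ ln(s/(s−h)) and every run ends with s ≥ 3/5, the terms h/s sum to O(log(2+S)).

The procedure stops with δ > δ₀, where (3) gives |x| ≥ U − 4/δ₀. By (1),

$$R/K\ge\Phi-4/\delta_0\ge U(0,S)-O(\log(2+S)).$$

Now K·U(0,S) = (2K/π)w(S) = c_\*(KM²)^{1/3}. The extension rule completes the proof. ∎

### D. Proof of Theorem 2

Consider one pass through the loop, in either version. It starts at (x,s) and uses y = U_x(x,s′), where s′ = s − 2g/3 ≥ 14s/15. It reduces s by some h with

$$g\le h\le g+\nu\le s/5,$$

and it changes x by some d with |d| ≤ h. If the horizon ends during the pass, take h = g.

The pass changes U − G + B by

$$\Delta=U(x+d,s-h)-U(x,s)-yd+1 .$$

We claim that

$$\Delta\le O(1+\nu^2)\,h/s. \tag{5}$$

Since U increases in s and s − h ≤ s′ ≤ s, Taylor's theorem and (2) give

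$$\Delta\le1+U(x+d,s')-U(x,s')-yd\le1+\frac{h^2}{\min_{|\xi-x|\le h}\tau(\xi,s')^2}. \tag{6}$$

*Case 1: g ≥ ν and δ ≤ δ₀.* Here g = τ and 0 ≤ θ − 1 ≤ ν/τ ≤ 1. As Δ is convex in d, it is largest at d = ±h. Lemma 7 gives Δ ≤ 3ν²/(2τ²) + Ah/s. By (4), τ³ ≥ s, so 1/τ² ≤ τ/s ≤ h/s. This proves (5).

*Case 2: g ≥ ν and δ > δ₀.* Here h/s ≥ δ₀, so it suffices to bound Δ by a constant. Put r = (w²+x²)^{1/2}. Then g² ≤ τs/10 = r²/30, and so h ≤ 2g ≤ 0.37r. For |ξ − x| ≤ h we get (w²+ξ²)^{1/2} ≥ 0.63r, and (4) yields τ(ξ,s′) ≥ τ/3. Since h ≤ 2τ, (6) gives Δ ≤ 37.

*Case 3: g < ν.* As ν < s/10, we have g = τ. Hence s^{1/3} ≤ τ < ν and s^{1/3} ≤ h ≤ 2ν. By (4), τ(ξ,s′) ≥ s^{1/3} for all ξ. Thus (6) gives

$$\Delta\le\frac{2h^2}{s^{2/3}}=2hs^{1/3}\cdot\frac hs\le4\nu^2\frac hs .$$

This proves (5). Every pass ends with s ≥ 8, so the terms h/s sum to at most ln(2+S), where S = M/(2K).

The requests after the loop have total size below 10(1+ν). They increase |x| − G by at most twice that amount. Summing (5) and using U ≥ |x| in (1), we obtain

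$$R/K\le U(0,S)+O\big((1+\nu^2)\log(2+S)\big).$$

Multiplying by K gives the theorem. ∎

### E. Proofs of Proposition 3 and Corollary 4

For the proposition, let the intervals contain n_1, …, n_B requests. Assign each interval to one file by an independent fair sign ε_k. The expected modified regret is E|Σ ε_k n_k|/2 + KB. The first term is convex and symmetric in (n_k), so it is at least

$$\frac M{2B}\,\mathbb E\Big|\sum_k\varepsilon_k\Big|=(1+o(1))\frac{M}{\sqrt{2\pi B}}\qquad(B\to\infty).$$

For bounded B it is Ω(M), which dominates (KM²)^{1/3}. Finally, the AM–GM inequality gives M/√(2πB) + KB ≥ (3/2)(KM²/π)^{1/3}. ∎

For the corollary, apply Theorem 1 conditionally on the arrivals. The law of large numbers and Fatou's lemma give E M_T^{2/3} ≥ (1−o(1))(λT)^{2/3}, and E log(2+M_T) = O(log T).

For the upper bound, run Algorithm 1 with M = λT + T^{3/4} and N = ⌈ln T⌉. By Poisson tail bounds, these limits fail with probability smaller than any inverse power of T. Since R ≤ M_T + KT, the Cauchy–Schwarz inequality shows that this event contributes o(1). On its complement, Theorem 2 applies. ∎

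### F. Proof of Theorem 5

In this proof, t denotes the total size of the requests received. For a > 0, put w = at^{2/3} and v = |x|/w. For v < 1, define

$$V(x,t)=-\frac{9}{a^2}\,q(v)\,t^{2/3},\qquad \tau=\frac{w^2-x^2}{3t}.$$

Differentiation gives V_t = −2/τ and V_xx = 2/τ². For x ≥ 0, it also gives V_x = −9q′(v)/a³.

Let a range over a compact subset of (0,∞), and let v ≤ v̄ < 1. Then τ = Θ(t^{1/3}), τ_x = O(t^{−1/3}) and τ_t = O(t^{−2/3}). Moving x and t by at most 4τ therefore changes τ by a factor 1 + O(t^{−1/3}). Integrating first in x and then in t, we obtain, for large t and h = θτ with 0 ≤ θ ≤ 4,

$$V(x+\sigma h,t+h)-V(x,t)-\sigma hV_x(x,t)=\theta^2-2\theta+O(t^{-1/3}). \tag{7}$$

Put γ = 3(9u²q(u)/4)^{1/3}. At t = M_T/(2K), we have Kγt^{2/3} = c_∞(KM_T²)^{1/3}.

**Upper bound.** Choose a³ = 18q(u)/u. The optimality of u gives −q′(u) = 2q(u)/u. Hence, at x = uw,

$$V_x=1,\qquad x-V=\big(au+9q(u)/a^2\big)t^{2/3}=\gamma t^{2/3}.$$

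Define W = V for v ≤ u and W = |x| − γt^{2/3} for v > u. Along the boundary, the values and x-derivatives agree, so the t-derivatives agree too. Thus W is continuously differentiable and convex in x, with |W_x| ≤ 1 and W ≥ |x| − γt^{2/3}. Moreover,

$$W_t=-\frac2{\bar\tau},\qquad W_{xx}\le\frac2{\bar\tau^2}\ \text{ a.e.},\qquad\text{where } \bar\tau=\frac{w^2-\min\{x^2,u^2w^2\}}{3t}.$$

The function τ̄ satisfies the same size and Lipschitz bounds as τ, now for all x. So (7) holds with "≤" for W and τ̄.

The policy holds either file until a slot ends with t ≥ 1. From then on, each update sets y = W_x(x,t), and the policy serves whole slots until requests of total size at least τ̄ have arrived. This is FTPL with the bounded noise described after Theorem 5, scaled by w.

Each completed interval has size h = θτ̄ with θ = 1 + O(t^{−1/3}). By convexity and (7), it increases W − G + B by at most

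$$(\theta-1)^2+O(t^{-1/3})=O(ht^{-2/3}).$$

These errors sum to O(t^{1/3}). The bounded initial period before (7) applies contributes O(1). An unfinished interval adds O(t^{1/3}) to (1). Hence R/K ≤ γt^{2/3} + O(1 + t^{1/3}).

**Lower bound.** A policy may keep the lead away from the boundary v = u. The adversary therefore gains a small surplus in every run and spends it on moving the boundary inward.

Fix 0 < γ′ < γ. By continuity, choose η ∈ (0,1/2) and v̄ ∈ (u,1) such that

$$3\Big(\tfrac94(1-\eta)v^2q(v)\Big)^{1/3}\ge\gamma'+\eta\qquad\text{for all } v\in[u,\bar v]. \tag{8}$$

Choose a₀ > a₁ > 0 with 9/a₀² ≤ η and 9(1−η)q(u)/a₁² ≥ γ′ + η. The adversary maintains a parameter a ∈ [a₁,a₀] and the quantity

$$\Phi=(1-\eta)V-G+b .$$

By (1),

$$R/K\ge\Big(av+\frac{9(1-\eta)q(v)}{a^2}\Big)t^{2/3}+\Phi .$$

Suppose Φ ≥ −ηt^{2/3}. Then R/K ≥ γ′t^{2/3} in each of the following situations:

(i) v ∈ [u, v̄], by the AM–GM inequality and (8);

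(ii) v < u and a = a₁, because q is decreasing.

We show that the adversary can reach one of them at an arbitrarily large t, with Φ ≥ −ηt^{2/3}. It checks for them after every run and every change of a, and stops when one holds.

First it requests the pair (1,2) repeatedly, until t is as large as desired. If no update separates the two requests of a pair, the pair leaves G unchanged. Otherwise it raises G by at most 1/K ≤ 1 and raises b by at least 1. Afterwards x = 0 and b − G ≥ 0. With a = a₀, this gives Φ ≥ −ηt^{2/3}.

Next it plays runs capped at size 3τ, with σ chosen so that σ((1−η)V_x − y) ≥ 0. By (7), a run ending in an update raises Φ by at least

$$(1-\eta)(\theta^2-2\theta)+1-o(1)\ge\eta-o(1).$$

Any other run has θ ∈ [3,4] and raises Φ by at least 3(1−η) − o(1). So for large t, every run gains at least η/2. A run starting with v < u ends with v ≤ u + O(t^{−1/3}) ≤ v̄.

Group the runs into phases, each ending with the first run after which t has at least doubled. Runs have size at most (4/3)a₀²t^{1/3}. A phase ending at t therefore contains at least 3t^{2/3}/(8a₀²) runs. It gains at least κt^{2/3}, where κ = 3η/(16a₀²).

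After each phase, reduce a by (a₀ − a₁)/J. As a function of a and z = x/t^{2/3}, the ratio V/t^{2/3} is uniformly continuous on the compact set

$$\{(a,z): a_1\le a\le a_0,\ |z|\le\bar v a\}.$$

We can thus fix J, independently of t, so that a reduction made when v < u leaves v ≤ v̄ and lowers Φ by at most κt^{2/3}.

Consequently, at every check Φ is at least its value after the alternating prefix, so Φ ≥ −ηt^{2/3}. Within J phases, (i) or (ii) occurs. The extension rule completes the current slot with at most N further requests. Since γ′ < γ was arbitrary, the theorem follows. ∎

### G. Proof of Theorem 6

Here requests have unit size.

**Lower bound.** Put w = 4(KM²/C²)^{1/3} and ε = √(K/w). The assumption on M gives w ≥ 100K, so ℓ = ⌈4√(Kw)⌉ is at most w/2.

Group 2C files into C pairs. Let n_i be the number of requests so far for file i, and let x_k be the difference of the counts in pair k. Define φ(x) = x²/(2w) for |x| ≤ w and φ(x) = |x| − w/2 otherwise. Set

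$$\Psi=\tfrac12\sum_in_i+\tfrac12\sum_k\varphi(x_k).$$

This function is convex, and its partial derivatives Ψ_i sum to C. Caching the leader of each pair shows that the best static cache has at least

$$\Psi+\tfrac12\sum_k\big(|x_k|-\varphi(x_k)\big) \tag{9}$$

hits. Call a pair, and its two files, *close* if |x_k| ≤ w/2. Each summand in (9) is nonnegative, and it is at least 3w/8 for a pair that is not close.

Suppose at least C/2 pairs are close. Since Σp_i ≤ C, averaging over the 2C files gives a file i with

$$\Psi_i-p_i+\varepsilon\,\mathbf 1\{i\text{ is close}\}\ge\varepsilon/2 .$$

Play a run of file i, capped at ℓ requests or at the end of the sequence. Let h be its length. Credit the run with K if it ends in an update or exhausts the sequence. The initial placement pays for the latter credit, so the credits total at most KB.

We claim that the run raises Ψ − E[hits] + credits by at least εh/2.

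- If i is not close, this follows from convexity.
- If i is close, the difference in its pair stays in [−w,w], so Ψ rises by hΨ_i + h²/(4w). A credited run has h²/(4w) + K ≥ εh by AM–GM. An uncredited run has h = ℓ, and so h²/(4w) ≥ εh.

Repeat while at least C/2 pairs are close. If the requests run out, then R ≥ εM/2 = (KCM²)^{1/3}/4. Otherwise more than C/2 pairs cease to be close, and (9) gives

$$R\ge\frac{3Cw}{32}=\frac38(KCM^2)^{1/3}.$$

The extension rule finishes this case.

**Upper bound.** Let n = (K²M/C)^{1/3}. Update whenever a slot ends with at least n requests since the last update. There are at most M/n + 1 blocks, each with at most 2n requests, so their count vectors g_k satisfy Σ‖g_k‖₂² ≤ 2nM.

Run projected gradient ascent on {p ∈ [0,1]^L : Σp_i = C}, starting from its center. Each point of this set is the marginal vector of a random C-subset, which the policy caches. With step size η, the regret is at most

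$$\frac{\|p^*-p^{(1)}\|_2^2}{2\eta}+\frac\eta2\sum_k\|g_k\|_2^2\le\frac{C}{2\eta}+\eta nM,$$

where p\* is the best static cache and p^{(1)} is the center [12]. Optimizing η gives

$$R\le\sqrt{2CnM}+KM/n+K=(1+\sqrt2)(KCM^2)^{1/3}+K\le3(KCM^2)^{1/3}.\qquad∎$$
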